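# Tight Best-Iterate and Last-Iterate Bounds for Constant-Step PD-ConEx on Variational Inequalities with Semi-Infinite Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual constraint extrapolation method (PD-ConEx) of Thilakasiri and Boob solves smooth monotone variational inequalities with semi-infinite constraints to accuracy $O(1/K)$, provided that all $K$ iterates are averaged. This paper determines how much of that averaging can be dropped when the parameters are constant and neither strong monotonicity nor strong concavity is assumed. The error is the larger of the VI gap and the constraint violation.

Under a step-size condition that includes the original policy, the worst-case error of the best iterate is $\Theta(K^{-1/4})$, against $O(K^{-1/2})$ for finitely many constraints. The worst-case error of the last iterate is $\Theta(1)$. More generally, averaging the best $s$ consecutive iterates gives $\Theta(\min\{1/s,K^{-1/4}\})$, and averaging the last $s$ gives $\Theta(1/s)$.

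The lower bounds hold for every choice of constant parameters and for arbitrary convex weights. They use one bilinear constraint that satisfies Slater's condition, and an operator in dimension $O(K)$ that depends on $K$, $s$ and the parameters. They concern PD-ConEx, not all first-order methods.

## 1 Introduction

Let $F$ be a monotone operator on a compact convex set $X\subset\mathbb R^n$. A variational inequality with semi-infinite constraints (VI–SIP) asks for
$$x^*\in\widetilde X\quad\text{such that}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\widetilde X, \tag{1.1}$$
where
$$\widetilde X=\{x\in X:\ g_i(x,y^i)\le0\ \ \forall y^i\in Y_i,\ i=1,\dots,m\}$$
and each $g_i$ is convex in $x$ and concave in the index $y^i$. We measure the quality of $\bar x\in X$ by
$$\operatorname{gap}(\bar x)=\sup_{x\in\widetilde X}\langle F(x),\bar x-x\rangle,\qquad \bar g(\bar x)=\max_i\max_{y^i\in Y_i}g_i(\bar x,y^i),\qquad \operatorname{err}=\max\{0,\operatorname{gap},\bar g\}.$$

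Thilakasiri and Boob [1] proposed PD-ConEx for (1.1). Each iteration takes one Euclidean projected step in the indices, one in the multipliers and one in the decision. For smooth monotone problems with constant parameters, they show that the average of the first $K$ iterates has error $O(1/K)$.

It is natural to ask whether this guarantee extends to the iterates themselves, or to a short average. In an equilibrium model the iterates are the strategies actually played, so their feasibility matters. The method also resembles the optimistic gradient method, whose last iterate has error $O(K^{-1/2})$. We show that a single semi-infinite constraint destroys this property, and we find the rates that replace it.

### 1.1 Literature Review

The index and multiplier updates of PD-ConEx come from the semi-infinite optimization method of Yao, Lin and Yang [2], which builds on constraint extrapolation [3]. The guarantees in [1, 2] are for weighted averages of the whole run. We know of no earlier bounds on the individual iterates of PD-ConEx in the merely monotone case.

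Individual iterates are well understood when one can project onto the feasible set. Golowich et al. [4, 5] proved $\Omega(K^{-1/2})$ last-iterate bounds for the extragradient and optimistic gradient methods. Matching upper bounds for constrained problems are due to Cai, Oikonomou and Zheng [6]; see also Gorbunov, Taylor and Gidel [7].

The closest negative results concern learning in matrix games. Cai et al. [8] showed that a broad class of optimistic follow-the-regularized-leader methods, including optimistic multiplicative weights, has no uniform last-iterate rate. They trace this to the methods' memory of old gradients. A later paper [9] separates the last, random and best iterates of optimistic multiplicative weights, and [10] gives further lower bounds. These examples do not apply to PD-ConEx, whose updates are all Euclidean projected steps. In our main constructions the projections never alter a step, and the slow behavior comes from the product of the multiplier and the index.

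We borrow three ideas:

- Our one-step inequality follows [1, 2].
- Our $K^{-1/4}$ upper bound combines guarantees on intervals with a bound on the total movement. Cai et al. [9] use this argument to get a game-dependent $O(K^{-1/4})$ bound for optimistic multiplicative weights.
- We recover operators from finite data by Kirszbraun's theorem [11], as is done in performance estimation [12].

### 1.2 Contributions

A *window of length $s$* is a set of $s$ consecutive iteration indices. All results are for constant parameters and smooth data.

First, we prove upper bounds under a step-size condition that includes the policy of [1]. The average over any window of length $s$ has error $O(1/s)$, and the root-mean-square error of the first $K$ iterates is $O(K^{-1/4})$. If every $Y_i$ is a single point, the latter bound improves to $O(K^{-1/2})$.

Second, we show that the exponent $1/4$ is exact. For each $K$ we construct an instance on which every one of the first $K$ iterates has error $\Omega(K^{-1/4})$. All but $O(\sqrt K)$ of them violate the constraint by that amount. Hence no rule for selecting an iterate recovers the rate $K^{-1/2}$.

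Third, we show that the last iterate has no dimension-free rate. For each large $K$ we construct an instance on which $x_K$ violates the constraint by a constant. More generally, any convex combination of the last $s$ iterates has worst-case error $\Omega(1/s)$, however long the run.

| Output after $K$ iterations | Worst-case error |
|---|---|
| Best iterate, or a uniformly random one | $\Theta(K^{-1/4})$ |
| Last iterate | $\Theta(1)$ |
| Average over the best window of length $s$ | $\Theta(\min\{1/s,K^{-1/4}\})$ |
| Average of the last $s$ iterates | $\Theta(1/s)$ |

*Table 1. Dimension-free bounds for PD-ConEx with constant parameters satisfying (2.1), for $1\le s\le K$. The hard instances depend on $K$ and $s$.*

### 1.3 Notation and Preliminaries

Norms are Euclidean unless marked otherwise. We write $y=(y^1,\dots,y^m)\in Y=\prod_iY_i$ and $g(x,y)=(g_i(x,y^i))_i$. We also set
$$\|y\|_\lambda^2=\sum_i\lambda_i\|y^i\|^2,\qquad \ell(x;x',y)=g(x',y)+\nabla_xg(x',y)(x-x').$$

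**Assumption 1 (Convexity and compactness).** The sets $X$ and $Y_i$ are compact and convex. The operator $F$ is monotone on $X$. Each $g_i$ is differentiable and convex–concave on $X\times Y_i$.

**Assumption 2 (Smoothness).** The operator $F$ is $L_F$-Lipschitz, and $\|F\|\le M_F$ on $X$. The Jacobian $\nabla_xg$ has operator norm at most $M_g$, where $M_g>0$. For all $i$,
$$g_i(x,y^i)-\ell_i(x;x',y)\le\tfrac{L_{xx}}2\|x-x'\|^2,$$
$$\|\nabla_yg_i(x,y^i)-\nabla_yg_i(x',\tilde y^i)\|\le L_{yx}\|x-x'\|+L_{yy}\|y^i-\tilde y^i\|.$$

**Assumption 3 (Multipliers).** There is $z^*=(x^*,\lambda^*,y^*)\in\widetilde X\times\mathbb R^m_+\times Y$ with $\langle\lambda^*,g(x^*,y^*)\rangle=0$ and
$$0\in F(x^*)+\nabla_xg(x^*,y^*)^\top\lambda^*+N_X(x^*).$$

By convexity, Assumption 3 gives
$$\langle F(x^*),x-x^*\rangle+\langle\lambda^*,g(x,y^*)\rangle\ge0\qquad\forall x\in X. \tag{1.2}$$

**Conic instances.** Our lower bounds use problems of the following form, which we call *conic instances*. The decision is $x=(u,v,\zeta)$ with $v$ scalar, and $X$ is a unit ball or a product of two unit balls. There is one constraint,
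$$g(x,y)=\langle y,u\rangle+v\le0\qquad\forall\,\|y\|\le1. \tag{1.3}$$
The operator is monotone and $2$-Lipschitz, with $F(0)=0$. An instance includes a starting point $(x_0,y_0)$.

Conic instances satisfy Slater's condition. They satisfy Assumptions 1–3 with $x^*=0$, $\lambda^*=0$, $L_F=2$, $M_F=3$, $M_g=\sqrt2$, $L_{yx}=1$ and $L_{xx}=L_{yy}=0$.

## 2 Short Averages of the PD-ConEx Method

**Algorithm 1 (PD-ConEx [1] with constant parameters).** Fix $\tau,\gamma,\sigma>0$ and $\theta\ge0$. Start from $x_{-2}=x_{-1}=x_0\in X$, $y_{-1}=y_0\in Y$ and $\lambda_0=0$. For $k\ge0$, put
$$\begin{aligned}
\Delta^i_k&=\nabla_yg_i(x_k,y^i_k)-\nabla_yg_i(x_{k-1},y^i_{k-1}),\\
\Delta^g_k&=\ell(x_k;x_{k-1},y_k)-\ell(x_{k-1};x_{k-2},y_k),\\
\Delta^F_k&=F(x_k)-F(x_{k-1}),
\end{aligned}$$
and update
$$\begin{aligned}
y^i_{k+1}&=\operatorname{proj}_{Y_i}\big(y^i_k+\sigma^{-1}[\nabla_yg_i(x_k,y^i_k)+\theta\Delta^i_k]\big),\\
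\lambda_{k+1}&=\big[\lambda_k+\gamma^{-1}[\ell(x_k;x_{k-1},y_{k+1})+\theta\Delta^g_k]\big]_+,\\
x_{k+1}&=\operatorname{proj}_X\big(x_k-\tau^{-1}[F(x_k)+\theta\Delta^F_k+\nabla_xg(x_k,y_{k+1})^\top\lambda_{k+1}]\big).
\end{aligned}$$

Throughout this section Assumptions 1–3 hold, $B=\|\lambda^*\|_1+1$, and
$$\theta=1,\qquad\tau\ge2L_F+4M_g+(L_{xx}+L_{yx})B,\qquad\gamma\ge4M_g,\qquad\sigma\ge L_{yx}+2L_{yy}. \tag{2.1}$$
The policy of [1, Theorem 2.8] satisfies (2.1) in the smooth case, with $M_g$ read as a bound on the Jacobian. In this section $C$ depends only on the parameters, the constants in Assumption 2, $B$, and bounds on the diameters of $X$ and the $Y_i$.

### 2.1 Convergence Analysis

Let $d_k=\|x_k-x_{k-1}\|$ and $d^\lambda_k=\|\lambda_k-\lambda_{k-1}\|$. For $z=(x,\lambda,y)$, define
$$Q_k(z)=\langle F(x),x_k-x\rangle+\langle\lambda,g(x_k,y)\rangle-\langle\lambda_k,g(x,y_k)\rangle.$$

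**Lemma 2.1.** *Let $z\in X\times\mathbb R^m_+\times Y$ with $\|\lambda\|_1\le B$. There are numbers $W_k$ such that*
$$Q_{k+1}(z)+\tfrac{M_g}2\big(d_{k+1}^2+(d^\lambda_{k+1})^2\big)\le W_k-W_{k+1} \tag{2.2}$$
*and $\big|W_k-\frac\gamma2\|\lambda_k-\lambda\|^2\big|\le C(1+\|\lambda_k-\lambda\|)$.*

*Proof.* Write $\hat\ell_{k+1}=\ell(x_{k+1};x_k,y_{k+1})$ and $d^y_k=\|y_k-y_{k-1}\|_\lambda$. The three update directions are
$$\nabla_yg_i(x_{k+1},y^i_{k+1})-\Delta^i_{k+1}+\Delta^i_k,\qquad \hat\ell_{k+1}-\Delta^g_{k+1}+\Delta^g_k,$$
$$F(x_{k+1})+\nabla_xg(x_k,y_{k+1})^\top\lambda_{k+1}-\Delta^F_{k+1}+\Delta^F_k.$$
Monotonicity and convexity give
$$\begin{aligned}
&\langle F(x_{k+1})+\nabla_xg(x_k,y_{k+1})^\top\lambda_{k+1},x_{k+1}-x\rangle\\
&\qquad\ge\langle F(x),x_{k+1}-x\rangle+\langle\lambda_{k+1},\hat\ell_{k+1}-g(x,y_{k+1})\rangle.
\end{aligned}\tag{2.3}$$
Set
$$\begin{aligned}
V_k={}&\tfrac\tau2\|x_k-x\|^2+\tfrac\gamma2\|\lambda_k-\lambda\|^2+\tfrac\sigma2\|y_k-y\|_\lambda^2\\
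&-\langle\Delta^F_k,x_k-x\rangle+\langle\Delta^g_k,\lambda_k-\lambda\rangle+\textstyle\sum_i\lambda_i\langle\Delta^i_k,y^i_k-y^i\rangle.
\end{aligned}$$
Add the three-point inequalities of the projections, weighting the one for $y^i$ by $\lambda_i$. Then use (2.3), concavity in $y$, Assumption 2 and the bound $\|\Delta^g_k\|\le M_g(d_k+2d_{k-1})$. This yields
$$\begin{aligned}
Q_{k+1}(z)\le{}&V_k-V_{k+1}-\tfrac{\tau-L_{xx}B}2d_{k+1}^2-\tfrac\gamma2(d^\lambda_{k+1})^2-\tfrac\sigma2(d^y_{k+1})^2\\
&+L_Fd_kd_{k+1}+M_g(d_k+2d_{k-1})d^\lambda_{k+1}+(L_{yx}\sqrt B\,d_k+L_{yy}d^y_k)d^y_{k+1}.
\end{aligned}$$
Apply $2ab\le a^2+b^2$ to each product in the second line, keeping $\sqrt B\,d_k$ as one factor. By (2.1), inequality (2.2) follows with
$$W_k=V_k+\tfrac12(L_F+3M_g+L_{yx}B)d_k^2+M_gd_{k-1}^2+\tfrac12L_{yy}(d^y_k)^2.$$
The estimate for $W_k$ holds because $X$ and the $Y_i$ are bounded. ∎

**Theorem 2.2.** *Under Assumptions 1–3 and (2.1), the following hold.*

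*(a) The average of the iterates over any window of length $s$ in $\{1,2,\dots\}$ has error at most $C/s$.*

*(b) We have $\sum_{k=1}^K\operatorname{err}(x_k)^2\le C\sqrt K$ and $\operatorname{err}(x_k)\to0$. For each $s\le K$, the average over some window of length $s$ in $\{1,\dots,K\}$ has error at most $C\min\{1/s,K^{-1/4}\}$.*

*(c) If every $Y_i$ is a single point, then $\sum_{k\ge1}\operatorname{err}(x_k)^2\le C$.*

*Proof.* By (1.2) and the feasibility of $x^*$, we have $Q_k(z^*)\ge0$. Summing (2.2) at $z^*$ therefore gives
$$\sup_k\|\lambda_k\|\le C,\qquad\sum_{k\ge1}\big(d_k^2+(d^\lambda_k)^2\big)\le C. \tag{2.4}$$
In particular, $|W_k|\le C$ for every $z$ allowed in Lemma 2.1.

(a) Let $\bar x$ be the average. Sum (2.2) over the window and use convexity. For $x\in\widetilde X$ this gives
$$\langle F(x),\bar x-x\rangle+\langle\lambda,g(\bar x,y)\rangle\le C/s.$$
Taking $\lambda=0$ bounds the gap. Next take $x=x^*$, let $y$ consist of worst-case indices for $\bar x$, and let $\lambda$ be $\lambda^*$ plus the $i$th unit vector. Since $g(\bar x,y)\ge g(\bar x,y^*)$, inequality (1.2) gives $g_i(\bar x,y^i)\le C/s$.

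(b) The function $\operatorname{err}$ is convex and $\max\{M_F,M_g\}$-Lipschitz. If $k$ lies in a window $I$ of length $j$, then (a) and Cauchy–Schwarz give
$$\operatorname{err}(x_k)\le\frac Cj+C\Big(j\sum_{l\in I}d_l^2\Big)^{1/2}.$$
Letting $k\to\infty$ and then $j\to\infty$ shows that $\operatorname{err}(x_k)\to0$.

Now partition the positive integers into windows of length $j=\lceil K^{1/4}\rceil$. By (2.4),
$$\sum_{k=1}^K\operatorname{err}(x_k)^2\le C(K/j^2+j^2)\le C\sqrt K.$$
Finally, $\lfloor K/s\rfloor$ disjoint windows of length $s$ cover at least half of $\{1,\dots,K\}$. By convexity, one of their averages has error at most $CK^{-1/4}$. It also satisfies (a).

(c) Put $\varepsilon_k=d_{k+1}+d_k+d_{k-1}+d^\lambda_{k+1}$. Test the optimality condition of the multiplier step at $0$, and at $\lambda_{k+1}$ plus a unit vector. This gives
$$-\langle\lambda_{k+1},\hat\ell_{k+1}\rangle\le C\varepsilon_k,\qquad\max_i\hat\ell_{k+1,i}\le C\varepsilon_k.$$
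The optimality condition of the primal step bounds the left side of (2.3) by $C\varepsilon_k$. Hence $\operatorname{gap}(x_{k+1})\le C\varepsilon_k$. Assumption 2 also gives $g_i(x_{k+1},y^i_{k+1})\le C\varepsilon_k$. When every $Y_i$ is a single point, this bounds $\bar g(x_{k+1})$, and (2.4) finishes the proof. ∎

## 3 Lower Bounds with One Semi-Infinite Constraint

From now on $\tau,\gamma,\sigma>0$ and $\theta\ge0$ are arbitrary. Positive constants $c$ and $C$ depend only on these four numbers. We choose the trajectory first and then find an operator that produces it.

### 3.1 Instances with Prescribed Iterates

For a bounded function $f$ of a real variable, define
$$f_+(t)=f(t+1),\qquad Sf(t)=f(t-1),\qquad Df=f_+-f,\qquad Pf=f+\theta(f-Sf).$$
The operator $P$ has the inverse
$$P^{-1}=\frac1{1+\theta}\sum_{j\ge0}\Big(\frac\theta{1+\theta}\Big)^jS^j,$$
which averages over the past.

Let $q$ and $\zeta$ be bounded curves in Hilbert spaces, and let $\lambda\ge0$ be a bounded function, all defined on $(-\infty,K+5]$. Suppose that $q$ is constant and $\lambda=0$ for $t\le3$. Define
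$$y=Pq,\qquad u=\sigma Dq,\qquad v=P^{-1}\big(\gamma D\lambda-\langle y_+,u\rangle-\theta\langle y,u-Su\rangle\big), \tag{3.1}$$
$$x=(u,v,\zeta),\qquad f=-P^{-1}\big(\tau Dx+\lambda_+\,(y_+,1,0)\big). \tag{3.2}$$
The vector $f(k)$ will be the value of the operator at the $k$th iterate. The first step of Algorithm 1 has no extrapolation, so we shift the starting point by
$$e=\big(0,0,(D\zeta-P^{-1}D\zeta)(0)\big).$$

A *pair* is either $(k,l)$ with integers $0\le l<k\le K$, or $(k,*)$ with $0\le k\le K$. The symbol $*$ stands for the solution, and every function takes the value $0$ there. For a pair we write $\delta f=f(k)-f(l)$ and $h=k-l$, with $h=\infty$ if $l=*$.

**Lemma 3.1.** *Let $J$ be a skew-adjoint operator with $\|J\|\le1$ and $Je=0$. Suppose that $\|y(k)\|\le1$ and $\|x(k)\|+\|e\|\le1$ for $0\le k\le K$. Suppose also that every pair satisfies*
$$\Psi:=-\langle\delta f,\delta x\rangle+2\|\delta(f-Jx)\|^2+\|e\|^2\le0. \tag{3.3}$$
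*Then there is a conic instance of dimension $O(K)$, with $X$ a unit ball, on which Algorithm 1 generates $x_0=x(0)+e$ and $x_k=x(k)$ for $1\le k\le K$.*

*Proof.* Define $x_k$ as stated, put $G_k=f(k)-Jx_k$, and let $x_*=G_*=0$. Since $Je=0$ and $J$ is skew, (3.3) gives
$$\langle G_k-G_l,x_k-x_l\rangle\ge\langle\delta f,\delta x\rangle-\|G_k-G_l\|\,\|e\|\ge\|G_k-G_l\|^2.$$
Thus $x_k\mapsto x_k-2G_k$ is a well-defined nonexpansive map on a finite set.

Kirszbraun's theorem [11] states that a nonexpansive map from a subset of a Hilbert space into a Hilbert space extends to a nonexpansive map on the whole space. Let $R$ be such an extension. Then $F=J+(I-R)/2$ is monotone and $2$-Lipschitz, with $F(0)=0$ and $F(x_k)=f(k)$.

Choose a subspace $U\times\mathbb R\times Z$ of dimension $O(K)$ that contains all $x_k$ and $f(k)$, with all $y(k)\in U$. Restrict $F$ to this subspace and project its values onto it. This preserves the properties just listed.

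For the constraint (1.3) we have $\ell(x;x',y)=g(x,y)$. Definitions (3.1) and (3.2) say that
$$\sigma Dy=Pu,\qquad\gamma D\lambda=\langle y_+,u\rangle+\theta\langle y,u-Su\rangle+Pv,\qquad\tau Dx=-Pf-\lambda_+(y_+,1,0).$$
For $k\ge1$ these are the updates of Algorithm 1, with $y_k=y(k)$ and $\lambda_k=\lambda(k)$. No projection alters them. For $k=0$, note that $u$ and $v$ vanish for $t\le2$. The algorithm therefore gives $y_1=y_0$, $\lambda_1=0$ and $x_1=x_0-f(0)/\tau=x(1)$. ∎

All our trajectories are built from one curve.

**Lemma 3.2.** *Let $\kappa(z)=(1+z^2)^{-1/4}$ and $\psi(z)=-z\kappa'(z)$. There is a smooth curve $\varphi$ in a Hilbert space, with bounded derivatives of every order, such that $\langle\varphi(a),\varphi(b)\rangle=\kappa(a-b)$. In particular, $\|\varphi\|=1$ and $\|\varphi'\|^2=1/2$. For $z>0$ and $0<a\le1$,*
$$\tfrac17\min\{z^2,1\}\le1-\kappa(z)\le\min\{z^2,1\},\qquad\psi(z)\le2(1-\kappa(z)), \tag{3.4}$$
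$$\psi(z)\le z^{-1/2},\qquad a^2\le\psi(az)/\psi(z)\le a^{-1/2}. \tag{3.5}$$
*Let $\alpha,\beta,\Theta$ be smooth scalar functions, and put $\xi_1=\alpha\varphi(\Theta)$, $\xi_2=\beta\varphi(\Theta)$ and $z=\delta\Theta$. Then*
$$\begin{aligned}
\langle\delta\dot\xi_1,\delta\xi_2\rangle={}&(\dot\alpha_k\beta_k+\dot\alpha_l\beta_l)(1-\kappa(z))+\kappa(z)\,\delta\dot\alpha\,\delta\beta\\
&+\kappa'(z)\big(\alpha_l\dot\Theta_l\beta_k-\alpha_k\dot\Theta_k\beta_l\big).
\end{aligned}\tag{3.6}$$
*Here dots are time derivatives and subscripts denote evaluation. For $l=*$ we read $\kappa=\kappa'=0$.*

*Proof.* We have $\kappa(z)=\mathbb E\exp(-\Gamma z^2)$, where $\Gamma$ is a Gamma variable of shape $1/4$ and scale $1$. Let $\Omega$ be $\sqrt{2\Gamma}$ times an independent standard normal variable. It has moments of all orders. Take $\varphi(z)=\exp(\mathrm iz\Omega)$ in complex $L^2$, viewed as a real Hilbert space.

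The function $1-\kappa$ is increasing and concave in $z^2$, is at most $z^2/4$, and exceeds $1/7$ at $z=1$. This gives the first part of (3.4). The second follows by averaging $r\exp(-r)\le1-\exp(-r)$ at $r=\Gamma z^2$.

Since $\psi(z)=\frac12z^2(1+z^2)^{-5/4}$, we have $z\psi'/\psi\in[-\frac12,2]$, and (3.5) follows. To obtain (3.6), expand its left side using
$$\langle\dot\xi_1(k),\xi_2(l)\rangle=\dot\alpha_k\beta_l\kappa(z)+\alpha_k\dot\Theta_k\beta_l\kappa'(z)$$
and the fact that $\kappa'$ is odd. ∎

### 3.2 The Best Window

If the index moves at speed $\omega$, then (3.1) forces $\|u\|$, and hence the violation, to be of order $\omega$. The discrete steps dissipate such motion. We sustain it for about $\omega^{-4}$ iterations by shrinking the index while the multiplier is large and expanding it while the multiplier is zero. This resembles parametric pumping of an oscillator.

Choose smooth functions $r$ and $b$ that vanish on $(-\infty,1]$. On $[1,2]$, let $b=0$ and let $r$ rise to $1$. On $[2,\infty)$, let both be $4$-periodic, as follows.

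| Interval | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,6]$ |
|---|---|---|---|---|
| $r$ | $1$ | $1\to\frac12$ | $\frac12$ | $\frac12\to1$ |
| $b$ | $0\to1$ | $1$ | $1\to0$ | $0$ |

Here and below, transitions are monotone and all their derivatives vanish at the endpoints. The smooth function
$$\pi=\tfrac\sigma{16}\big(brr'+r^2\max\{-b',0\}\big)$$
has integral $\frac\sigma{16}(-\frac38+\frac14)$ over a period, so its mean is $-\sigma/512$. Hence there is a smooth function $E\ge1$ on $\mathbb R$, bounded together with each derivative, such that
$$\tfrac\tau2E'=-\pi-\tfrac\sigma{512}\quad\text{on }[0,\infty). \tag{3.7}$$
Also fix a smooth compactly supported function $\rho$ with $\rho(t)=\frac12-\frac t4$ on $[0,1]$.

For positive numbers $\omega,\vartheta,c_0$, set
$$\Lambda=\omega^2/\vartheta,\qquad A=\vartheta^2/\omega^2,\qquad N=c_0A^2.$$
Define
$$q=\tfrac14r(t/A)\varphi(\omega t),\qquad\lambda=\Lambda b(t/A),\qquad\zeta=(\xi,\eta), \tag{3.8}$$
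where
$$\xi=\sqrt{\Lambda E(t/A)}\,\varphi(\omega t),\qquad\eta=\rho(t/N)\varphi(t/A).$$

**Proposition 3.3.** *There are $\vartheta,c_0,\omega_0>0$, depending only on $\tau,\gamma,\sigma,\theta$, with the following property. If $\omega\le\omega_0$ and $K\le N$, then (3.8) satisfies the hypotheses of Lemma 3.1 with $J=0$. Moreover, for $0\le k\le K$,*
$$\|Du(k)\|+|v(k)|\le C\omega^2,\qquad\text{and}\qquad\|u(k)\|\ge\sigma\omega/12\ \text{ if }k\ge2A.$$

The proof is in Appendix 5.1.

**Theorem 3.4.** *Fix $\tau,\gamma,\sigma>0$ and $\theta\ge0$. For all $1\le s\le K$ there is a conic instance of dimension $O(K)$ with the following property. For every window $I\subset\{0,\dots,K\}$ of length $s$ and every $\bar x\in\operatorname{conv}\{x_k:k\in I\}$,*
$$\operatorname{err}(\bar x)\ge c\min\{1/s,K^{-1/4}\}.$$
*If $\max I\ge C\max\{s^2,\sqrt K\}$, the same lower bound holds for $\bar g(\bar x)$.*

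*Proof.* Let $\omega=c_1\min\{1/s,K^{-1/4}\}$. For small $c_1$ we have $\omega\le\omega_0$ and $K\le N$. Proposition 3.3 and Lemma 3.1 then provide an instance.

To handle the early iterations, append a variable $z$ in the unit disc of $\mathbb C$, with operator $z\mapsto\mathrm i\omega z$ and $z_0=1/2$. This block evolves independently of the others, and the result is still a conic instance.

Suppose first that $I$ contains some $k\ge2A$. Put $y^\circ=u(k)/\|u(k)\|$. For every $l\in I$ and small $c_1$,
$$g(x_l,y^\circ)\ge\sigma\omega/12-Cs\omega^2\ge\sigma\omega/24.$$
Since $g$ is linear in $x$, it follows that $\bar g(\bar x)\ge\sigma\omega/24$. Also $2A$ is a constant multiple of $\max\{s^2,\sqrt K\}$, which proves the last assertion.

Otherwise every index in $I$ is below $2A$. The $z$-update projects
$$(1-\mathrm i\omega/\tau)z_k-\mathrm i(\theta\omega/\tau)(z_k-z_{k-1})$$
onto the disc. Hence $|z_{k+1}-z_k|\le C\omega$ and $\big||z_{k+1}|-|z_k|\big|\le C'\omega^2$, where $C'$ depends only on $\tau$ and $\theta$. The proof of Proposition 3.3 works for every sufficiently small $\vartheta$, so we may assume $2C'\vartheta^2\le1/4$. Then $|z_k|\ge1/4$ for $k\le2A$.

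For small $c_1$, the $z$-component $\hat z$ of $\bar x$ therefore has $|\hat z|\ge1/8$. Every point $(0,z)$ with $|z|\le1$ is feasible, so
$$\operatorname{gap}(\bar x)\ge\max_{|z|\le1}\langle\mathrm i\omega z,\hat z-z\rangle=\omega|\hat z|\ge\omega/8.\qquad∎$$

### 3.3 The Last Window

The second construction makes the speed of the index grow to a constant at time $K$. The curve $q$ now has constant norm. We raise the multiplier while $q$ moves quickly and lower it while $q$ moves slowly. The slow decay of $\kappa$ makes the net gain of this cycle positive at every time lag.

Choose smooth $4$-periodic functions $a$ and $b$ as follows, with $b_0>0$ to be fixed.

| Interval | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ |
|---|---|---|---|---|
| $a$ | $\frac23\to1$ | $1$ | $1\to\frac23$ | $\frac23$ |
| $b$ | $0$ | $0\to b_0$ | $b_0$ | $b_0\to0$ |

The function $H=b'-ba'/a$ is nonnegative on $[0,3]$ and nonpositive on $[3,4]$. Let $\Pi$ be the smooth $4$-periodic function equal to $a^2H$ on $[0,3]$ and to $a^{-1/2}H$ on $[3,4]$. By (3.5),
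$$H\,\psi(az)\ge\Pi\,\psi(z)\qquad\forall z>0. \tag{3.9}$$
Moreover,
$$\int_0^4\Pi=b_0\Big(1+\frac5{18}-\sqrt{3/2}\Big)>0.$$
Choose $b_0$ so that $\sigma\Pi/\tau$ has mean $8/5$. Then there is a smooth periodic function $\Xi$ with
$$\tfrac35+\Xi'=\tfrac\sigma\tau\Pi-1. \tag{3.10}$$

For a large number $T_0$, put
$$T(t)=K+T_0-t,\qquad\chi(t)=\int_0^tT^{-7/10},\qquad t_0=T(0)^{3/5}.$$
Let $\iota$ be a fixed smooth step that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define the speeds and phases
$$\omega=T^{-3/5}\exp\big(T^{-3/10}\Xi(\chi)\big),\qquad\tilde\omega=\iota(t/t_0)\,a(\chi)\,\omega,\qquad\Theta=\int_0^t\omega,\qquad\tilde\Theta=\int_0^t\tilde\omega.$$
Finally, set
$$q=\tfrac14\varphi(\tilde\Theta),\qquad\lambda=T^{-3/10}b(\chi)\mathbf 1_{t\ge0},\qquad\zeta=(p,\xi), \tag{3.11}$$
where
$$p=\lambda\,(q,1),\qquad\xi=\varrho\,\varphi(\Theta),\qquad\varrho=\tfrac14-T^{-1/50}.$$
With $w=(u,v)$, let $J(w,p,\xi)=(-p,w,0)$.

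**Proposition 3.5.** *There is $T_*$, depending only on $\tau,\gamma,\sigma,\theta$, with the following property. If $T_0\ge T_*$ and $K\ge2t_0$, then (3.11) and $J$ satisfy the hypotheses of Lemma 3.1. Moreover, for $0\le k\le K$,*
$$\|u(K)\|\ge cT_0^{-3/5},\qquad\|Du(k)\|\le CT_0^{-6/5},\qquad|v(k)|\le C/T_0.$$

The proof is in Appendix 5.2.

**Theorem 3.6.** *Fix $\tau,\gamma,\sigma>0$ and $\theta\ge0$. There is $C_2$, depending only on these numbers, such that for all $s\ge1$ and $K\ge C_2s$, some conic instance of dimension $O(K)$ satisfies*
$$\bar g(\bar x)\ge c/s\qquad\forall\,\bar x\in\operatorname{conv}\{x_{K-s+1},\dots,x_K\}.$$
*In particular, $s=1$ gives $\bar g(x_K)\ge c$.*

*Proof.* Take $T_0=(C_1s)^{5/3}$ with $C_1$ large. Since $t_0\le K^{3/5}+C_1s$, we have $K\ge2t_0$ once $C_2$ is large. Apply Proposition 3.5 and Lemma 3.1, and put $y^\circ=u(K)/\|u(K)\|$. For $K-s<l\le K$,
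$$g(x_l,y^\circ)\ge\big(c-C/C_1-CT_0^{-2/5}\big)T_0^{-3/5}\ge\frac c{2C_1s}.$$
Linearity in $x$ extends this bound to the convex hull. ∎

**Corollary 3.7.** *Fix $\theta=1$, $\tau\ge11$, $\gamma\ge6$ and $\sigma\ge1$. Over conic instances, the worst-case errors have the orders listed in Table 1 for all $1\le s\le K$.*

*Proof.* These parameters satisfy (2.1), so Theorem 2.2 gives the upper bounds. Theorem 3.4 gives the lower bounds for the best window and for the best and random iterates. Theorem 3.6 treats the last window when $K\ge C_2s$. If $K<C_2s$, then $K^{-1/4}\ge1/(C_2s)$, and Theorem 3.4 treats it instead. ∎

## 4 Conclusion

For smooth monotone VI–SIP, the $O(1/K)$ guarantee of constant-parameter PD-ConEx cannot be kept with a window of length $o(K)$. Under (2.1) the error of the iterates tends to zero on each fixed instance, but the last iterate has no dimension-free rate. The best iterate has the exact rate $K^{-1/4}$. By Theorem 2.2(c), the loss relative to $K^{-1/2}$ is caused by the index variable.

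Our instances have dimension growing with $K$, and their operators are obtained by interpolation. We do not know the exact rates in fixed dimension, or when $F$ is affine or a gradient. We have not treated the time-varying policies that [1] uses under strong monotonicity or strong concavity.

## 5 Appendix

Both proofs use the same bookkeeping. Given a frequency $\varpi\le1$, write $f=\mathcal O(\alpha)$ if
$$\|f^{(j)}(t)\|\le C_j\,\alpha(t)\varpi(t)^j\qquad\text{for all }j\ge0.$$
In Appendix 5.1, $\alpha$ and $\varpi$ are constants. In Appendix 5.2 they are nonpositive powers of $T$. In both cases they are nondecreasing in $t$ and change by a bounded factor under a unit shift.

Orders multiply under products and inner products. For $f=\mathcal O(\alpha)$, Taylor's formula and the geometric weights in $P^{-1}$ give
$$Df=\dot f+\mathcal O(\alpha\varpi^2),\qquad f_+,\ Sf,\ Pf,\ P^{-1}f\ =\ f+\mathcal O(\alpha\varpi). \tag{5.1}$$
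For every pair,
$$\|\delta f\|\le C\alpha(k)\mu,\qquad\text{where }\mu=\min\{\varpi(k)h,1\}\ge\varpi(k). \tag{5.2}$$
In particular, $q=\mathcal O(1)$ implies
$$y=q+\mathcal O(\varpi),\qquad u=\sigma\dot q+\mathcal O(\varpi^2),\qquad v=P^{-1}\big(\gamma D\lambda-\sigma\langle q,\dot q\rangle\big)+\mathcal O(\varpi^2). \tag{5.3}$$

### 5.1 Proof of Proposition 3.3

Take $\varpi=\omega$. We write $\mathcal O_A$ for the same notation with frequency $1/A$, and put $\nu=\min\{h/A,1\}$.

Assume $\vartheta\le1$, $\omega\le\vartheta^2$ and $N\ge A\ge3$. The last two conditions hold for small $\omega$ once $\vartheta$ and $c_0$ are fixed. Then
$$\omega^2\le\Lambda\le1/A\le\omega,\qquad\nu\le\mu,\qquad\max\{\Lambda\omega^2,\ \omega^2/A,\ \Lambda^2\}\le\vartheta\Lambda/A. \tag{5.4}$$
Until they are chosen below, constants do not depend on $\vartheta$ or $c_0$. Since $J=0$, the quantity $\Psi$ is a sum of contributions from the blocks $(u,v)$, $\xi$ and $\eta$.

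*The block $(u,v)$.* We have $\langle q,\dot q\rangle=\mathcal O_A(1/A)$. By (3.2), (5.1) and (5.3),
$$v=\mathcal O_A(1/A)+\mathcal O(\omega^2),\qquad f^v=\mathcal O_A(\Lambda)+\mathcal O(\omega^3),$$
$$f^u=-\lambda q-\tau\sigma\ddot q+\mathcal O(\Lambda\omega)=\mathcal O(\Lambda).$$
By (5.2) and (5.4), this block contributes at most
$$\sigma\langle\delta\dot q,\delta(\lambda q)\rangle+\tau\sigma^2\langle\delta\ddot q,\delta\dot q\rangle+C\tfrac\Lambda A(\vartheta\mu^2+\nu^2). \tag{5.5}$$

Consider the second term of (5.5), and put $\alpha=r(t/A)/4$. Then
$$\dot q=\omega\alpha\varphi'(\omega t)+\mathcal O(1/A),\qquad\ddot q=\omega^2\alpha\varphi''(\omega t)+\mathcal O(\omega/A).$$
The inner product $\langle\varphi'(z),\varphi'(\tilde z)\rangle$ depends only on $z-\tilde z$. Therefore
$$\langle\varphi''(z),\varphi'(\tilde z)\rangle+\langle\varphi'(z),\varphi''(\tilde z)\rangle=0.$$
The leading terms cancel, and $|\langle\delta\ddot q,\delta\dot q\rangle|\le C\omega^2\mu^2/A$.

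For the first term of (5.5), apply (3.6) with $\beta=\lambda\alpha$. Subscripts on profiles now denote evaluation at $k/A$ and $l/A$. The middle term of (3.6) is at most $C\Lambda\nu^2/A$. The last term is absent for $l=*$, and otherwise equals
$$-\frac\Lambda{16A}\,\psi(\omega h)\,r_kr_l\frac{b_k-b_l}{h/A}.$$
The factor $r_kr_l(b_k-b_l)/(h/A)$ differs from $\frac12[(r^2b')_k+(r^2b')_l]$ by at most $C\nu$. By (3.4) and the definition of $\pi$,
$$\sigma\langle\delta\dot q,\delta(\lambda q)\rangle\le\tfrac\Lambda A(\pi_k+\pi_l)(1-\kappa(\omega h))+C\tfrac\Lambda A(\nu^2+\mu\nu).$$
Now use $\mu\nu\le\vartheta\mu^2+\nu^2/\vartheta$ and $\Lambda/\vartheta=1/A$. The block contributes at most
$$\tfrac\Lambda A(\pi_k+\pi_l)(1-\kappa(\omega h))+C\vartheta\tfrac\Lambda A\mu^2+C\nu^2/A^2. \tag{5.6}$$

*The block $\xi$.* Here $f^\xi=-\tau\dot\xi+\mathcal O(\sqrt\Lambda\,\omega^2)$ and $\|e^\xi\|^2\le C\Lambda\omega^4\le C\Lambda\omega^2\mu^2$. The contribution is at most $\tau\langle\delta\dot\xi,\delta\xi\rangle+C\Lambda\omega^2\mu^2$. The last term of (3.6) vanishes for this curve, so the contribution is at most
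$$\tfrac\Lambda A\cdot\tfrac\tau2(E'_k+E'_l)(1-\kappa(\omega h))+C\tfrac\Lambda A(\vartheta\mu^2+\nu^2). \tag{5.7}$$

*The block $\eta$.* The same calculation at frequency $1/A$ gives the bound $\tau\langle\delta\dot\eta,\delta\eta\rangle+C\nu^2/A^2$. On $[0,K]$ the amplitude of $\eta$ is at least $1/4$ and has constant derivative $-1/(4N)$. By (3.4) and (3.6), the contribution is at most
$$\Big(-\frac\tau{112N}+\frac C{A^2}\Big)\nu^2. \tag{5.8}$$

Add (5.6)–(5.8), and use (3.4) and (3.7). This gives
$$\Psi\le\frac\Lambda A\Big(C\vartheta-\frac\sigma{3584}\Big)\mu^2+\frac1{A^2}\Big(C-\frac\tau{112c_0}\Big)\nu^2.$$
Both coefficients are negative for all sufficiently small $\vartheta$ and $c_0$. Fix such values. This proves (3.3).

For small $\omega$ we have $\|y(k)\|\le\frac14+C\omega\le1$ and $\|x(k)\|+\|e\|\le\frac12+C\omega\le1$. The bounds on $Du$ and $v$ follow from the expansions above, since $1/A=\omega^2/\vartheta^2$. For $k\ge2A$ we have $r(k/A)\ge1/2$. As $\varphi\perp\varphi'$,
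$$\|u(k)\|\ge\frac{\sigma\omega}{8\sqrt2}-C\omega^2\ge\frac{\sigma\omega}{12}.\qquad∎$$

### 5.2 Proof of Proposition 3.5

Take $\varpi=T^{-3/5}$. Constants do not depend on $K$ or $T_0$, and $o(1)$ denotes a quantity that tends to zero uniformly as $T_0\to\infty$.

For large $T_0$ we have $t_0\ge3$ and $\chi(2t_0)\le1/2$. Thus $\iota(t/t_0)=1$ wherever $\chi\ge1/2$, while $\lambda=0$ wherever $\chi\le1$. In particular, $q$ is constant and $\lambda=0$ for $t\le3$. The vector $e$ has only a $\xi$-component, so $Je=0$.

*Reduction to the leading terms.* The definitions give
$$q,\xi=\mathcal O(1),\qquad\lambda,p=\mathcal O(T^{-3/10}),\qquad\dot\lambda=\mathcal O(T^{-1}),\qquad\langle q,\dot q\rangle=0.$$
By (5.3), $u=\sigma\dot q+\mathcal O(\varpi^2)$ and $v=\mathcal O(T^{-1})$. Since $\|\dot q(K)\|\ge cT_0^{-3/5}$, this proves the three displayed estimates of the proposition. The norm conditions of Lemma 3.1 also hold for large $T_0$.

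It remains to prove (3.3). By (3.2) and (5.1),
$$f^w=-p+\mathcal O(\varpi T^{-3/10}),\qquad f^p=\mathcal O(\varpi T^{-3/10}),\qquad f^\xi=-\tau\dot\xi+\mathcal O(\varpi^2).$$
Hence $f-Jx=\mathcal O(\varpi)$ and $\|e\|^2\le C\varpi(0)^4\le C\varpi(k)^2\mu^2$.

In the pair estimates below, $T$ means $T(k)$. Note that $\varpi^2=\varpi T^{-3/5}=T^{-6/5}$ and $|\delta\lambda\,\delta v|\le CT^{-13/10}\mu^2$. Inequality (5.2) therefore gives
$$\Psi\le\sigma\langle\delta\dot q,\delta(\lambda q)\rangle+\tau\langle\delta\dot\xi,\delta\xi\rangle+CT^{-6/5}\mu^2.$$

Apply (3.6) to both inner products. We have $\varrho\ge1/8$ and $\dot\varrho=-T^{-51/50}/50$. By (5.2), $|\delta\dot\varrho\,\delta\varrho|\le CT^{-52/50}\mu^2$. For integer $l$ we have $\delta\Theta\ge c\varpi(k)\min\{h,T\}$, so $1-\kappa(\delta\Theta)\ge c\mu^2$ by (3.4). It follows that
$$\Psi\le I_1+I_2+\big(-cT^{-51/50}+CT^{-52/50}\big)\mu^2, \tag{5.9}$$
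where $I_1=I_2=0$ for $l=*$, and otherwise
$$I_1=\frac\sigma{16}\kappa'(\delta\tilde\Theta)\,(\tilde\omega_l\lambda_k-\tilde\omega_k\lambda_l),\qquad I_2=\tau\varrho_k\varrho_l\,\psi(\delta\Theta)\frac{\delta\omega}{\delta\Theta}.$$
Differentiating the definitions and using (3.10), we find
$$\frac{\dot\omega}\omega=\frac{\frac\sigma\tau\Pi(\chi)-1+o(1)}{T(t)},\qquad\text{and}\qquad\dot\lambda-\lambda\frac{\dot{\tilde\omega}}{\tilde\omega}=\frac{H(\chi)+o(1)}{T(t)}\ \text{ where }\chi\ge\tfrac12. \tag{5.10}$$

*Near pairs: $h\le T^{13/20}$.* On $[l,k]$ the function $\chi$ varies by at most $T^{-1/20}$, and $T(t)/T=1+o(1)$. Put $z=\delta\Theta$, and evaluate $a$, $H$ and $\Pi$ at $\chi(k)$. Since $\varrho=\frac14+o(1)$, the first formula in (5.10) gives
$$I_2=\frac{\psi(z)}{16T}\big(\sigma\Pi-\tau+o(1)\big).$$

If $\chi(k)\le1$, then $I_1=0$ and $\Pi=0$. Otherwise $\chi\ge1/2$ on $[l,k]$. The second formula in (5.10) then gives
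$$\tilde\omega_l\lambda_k-\tilde\omega_k\lambda_l=\tilde\omega_k\tilde\omega_l\,\delta(\lambda/\tilde\omega)=\frac{H+o(1)}T\,\delta\tilde\Theta.$$
Moreover $\delta\tilde\Theta=(a+o(1))z$, so $\psi(\delta\tilde\Theta)=(1+o(1))\psi(az)$ by (3.5). Using (3.9), we obtain
$$I_1\le-\frac{\psi(z)}{16T}\big(\sigma\Pi+o(1)\big).$$
In both cases $I_1+I_2\le0$ for large $T_0$.

*Far pairs: $T^{13/20}<h<\infty$.* Here $\mu=1$ and $\delta\Theta\ge cT^{1/20}$. By (5.10), $|\delta\omega|\le C\,\delta\Theta/T$. Thus (3.5) gives $I_2\le CT^{-41/40}$.

If $\lambda_l=0$, then $I_1\le0$. Otherwise $\chi>1$ on $[l,k]$. There $\tilde\omega$ is comparable to the nondecreasing function $\varpi$, so
$$\delta\tilde\Theta\ge cT^{1/20},\qquad\tilde\omega_lh\le C\,\delta\tilde\Theta,\qquad|\delta\tilde\omega|\le CT^{-7/10}\,\delta\tilde\Theta.$$
We also have $|\delta\lambda|\le Ch/T$ and $\lambda_l\le CT^{-3/10}$. Therefore
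$$|\tilde\omega_l\lambda_k-\tilde\omega_k\lambda_l|=|\tilde\omega_l\,\delta\lambda-\lambda_l\,\delta\tilde\omega|\le C\,\delta\tilde\Theta/T,$$
and $I_1\le C\psi(\delta\tilde\Theta)/T\le CT^{-41/40}$.

For every pair, (5.9) now yields
$$\Psi\le\big(-cT^{-51/50}+CT^{-41/40}\big)\mu^2.$$
Since $41/40>51/50$ and $T\ge T_0$, the right side is negative for large $T_0$. ∎

## References

[1] D. Thilakasiri and D. Boob. First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329, 2026.

[2] Y. Yao, Q. Lin and T. Yang. Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993, 2023.

[3] D. Boob, Q. Deng and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Mathematical Programming* 197, 2023.

[4] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020.

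[5] N. Golowich, S. Pattathil and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. arXiv:2010.13724, 2020.

[6] Y. Cai, A. Oikonomou and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

[7] E. Gorbunov, A. Taylor and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446, 2022.

[8] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.

[9] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825, 2025.

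[10] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis and A. Wibisono. When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242, 2026.

[11] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22, 1934. For Hilbert spaces, see F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *American Journal of Mathematics* 67, 1945.

[12] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization* 30, 2020.
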